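# The smallest indecomposable partially defined Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many examples a partially defined Boolean function of $n$ variables needs in order to have no nontrivially decomposable extension. For decompositions $g(S_0,h_1(S_1))$ the answer is $n\log_2 n+O(n)$ if the two sets are disjoint, and $\Theta(n^2)$ if they may overlap. For fixed $k>t$, the number of examples needed to prevent every group of $k$ variables from being replaced by $t$ bits is an integer power of $n$, up to a factor $O(\log n)$. The exponent is determined by the partitions of the $k$-cube into error-correcting codes.

## 1. Introduction

Suppose that some binary vectors have been classified as true or false, and that a group of attributes can be replaced by a single derived attribute without confusing the two classes. This may reveal something about the source of the data. It may also be unavoidable, because every data set of that size contains such a group. We ask where the second explanation stops being available.

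A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$, whose members are called *examples*. An *extension* is a Boolean function equal to 1 on $T$ and to 0 on $F$. Boros, Gurvich, Hammer, Ibaraki and Kogan [3] studied the recognition of pdBfs with an extension of a prescribed *scheme* $g(S_0,h_1(S_1),\dots,h_t(S_t))$, where the $S_i$ are sets of variables. They closed by asking how to find suitable sets $S_i$, and by suggesting that sparsely specified functions tend to have nontrivial decompositions. We determine how far this suggestion can be turned into a guarantee in terms of the number $m$ of examples.

Later work treated positive and Horn schemes [7] and proved that finding a decomposition is NP-complete [8]. Ono, Yagiura and Ibaraki [9] used a probabilistic analysis to propose a data size, of order $2^{n/2}$ for balanced data, below which deceptive decompositions abound. This gives no guarantee for an arbitrary pdBf. Such a guarantee follows from Bondy's theorem [2] when $m\le n$, since some variable is then redundant.

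The closest combinatorial results concern Hamming distances. Rashtchian and Raynaud [11] showed that, for fixed $r$ and polynomially bounded $m$, a set of $m$ vectors has $O(n^rm)$ pairs within distance $2r$ and $O(n^rm\log m)$ pairs within distance $2r+1$. These estimates yield the lower bound of our Theorem 2(a) with the loss of a logarithmic factor. Zhelezov [13] proved that an additive basis of order two for the 0–1 vectors of weight three in $\mathbb F_3^n$ has $\Omega(n^2)$ elements. Our Proposition 3 avoids the logarithmic loss and gives the binary analogue of Zhelezov's bound for every odd weight.

The term $n\log_2 n$ has the same origin as in Hansel's lemma on covering a complete graph by bipartite graphs [5,6]. We use the standard random deletion proof of that lemma (see [1]). The new difficulty is that one example may serve many of the bipartite graphs at once.

In this paper we prove unconditional lower bounds on the size of indecomposable pdBfs, and we give constructions that match them or come within a logarithmic factor.

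## 2. Main results

Let $V=\{1,\dots,n\}$ be the set of variables, where $n\ge2$, and let $m=|T|+|F|$. Logarithms are to base 2. We call $S\subseteq V$ a *$t$-bound set* if $(T,F)$ has an extension of scheme
$$f=g(V\setminus S,\,h_1(S),\dots,h_t(S)).$$
A 1-bound set is simply a *bound set*. It is a *parity set* if $h_1$ can be taken to be the sum modulo 2 of the variables in $S$.

A pdBf is *indecomposable* if it has no bound set $S$ with $2\le|S|\le n-1$. This excludes every scheme with pairwise disjoint sets in which some inner function has between 2 and $n-1$ arguments.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold.*

(a) *Every pdBf has a parity set of at least $c\,n\,2^{-m/n}$ variables. Such a set can be found in time polynomial in $n$ and $m$.*

(b) *For $n\ge5$ and $2\le k\le n-1$, some pdBf with at most $n\log(n/k)+6n$ examples has no bound set $S$ with $k\le |S|\le n-1$.*

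*Hence the least number of examples that excludes all these bound sets is $n\log(n/k)+O(n)$, uniformly in $k$. In particular, the smallest indecomposable pdBf has $n\log n+O(n)$ examples.*

Thus, in the worst case, an arbitrary inner function does no better than parity, up to a constant factor in the size of the set.

Next, fix integers $k>t\ge1$. Let $\mu_{k,t}(n)$ be the least number of examples of a pdBf with no $t$-bound set of size $k$. An *$r$-code* is a set of vectors with pairwise Hamming distances at least $2r+1$. Let $\rho=\rho(k,t)$ be the least $r$ such that $\{0,1\}^k$ cannot be partitioned into at most $2^t$ $r$-codes. The whole cube is a 0-code, and an $r$-code with $2r\ge k$ has at most one element. Therefore $1\le\rho\le\lceil k/2\rceil$.

**Theorem 2.** *Let $k>t\ge1$ be fixed and let $n$ be sufficiently large.*

(a) $\dfrac{(n/k)^\rho}{\rho+2}\le\mu_{k,t}(n)=O(n^\rho\log n)$.

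(b) *We have $\rho=1$ if and only if $k\ge2^t$. In this case $\mu_{k,t}(n)=(1+o(1))\,n\log n$.*

(c) *If there is a perfect binary linear $r$-code of length $k$ and dimension $k-t$, then $\mu_{k,t}(n)=\Theta(n^{r+1})$.*

(d) *If $k\ge3$, then $\mu_{k,k-1}(n)=\Theta(n^{\lceil k/2\rceil})$.*

Finally, we allow the sets to overlap, as in [3]. We require only that $g$ and $h_1$ each have fewer than $n$ arguments.

**Theorem 3.** *For large $n$, consider the pdBfs that have no extension of any scheme $g(S_0,h_1(S_1))$ with $|S_0|\le n-2$ and $|S_1|\le n-1$. The least number of examples of such a pdBf lies between $n^2/45$ and $2n^2$.*

## 3. Basic notations and tools

We identify vectors with subsets of $V$. We write $x+y$ for the symmetric difference, so that $|x+y|$ is the Hamming distance, and we abbreviate $x+\{i\}$ to $x+i$.

The *conflict graph* of a pair $(S_0,S_1)$ has the subsets of $S_1$ as its vertices. It joins $x\cap S_1$ to $y\cap S_1$ whenever $x\in T$ and $y\in F$ agree on $S_0$. Loops are allowed. We write $G_S$ for the conflict graph of $(V\setminus S,S)$. Its edges come from the pairs $x\in T$, $y\in F$ with $x+y\subseteq S$. The case $t=1$ of the next statement is [3, Proposition 2].

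**Proposition 1.** *An extension $g(S_0,h_1(S_1),\dots,h_t(S_1))$ with given inner functions exists if and only if $(h_1,\dots,h_t)$ is a proper coloring of the conflict graph.*

**Proof.** Both conditions say that a true and a false example never supply the same arguments to $g$. □

In particular, $S$ is a parity set if and only if $|x+y|$ is odd whenever $x\in T$, $y\in F$ and $x+y\subseteq S$. Hence every subset of a parity set is a parity set.

**Example 1.** Suppose that $\emptyset\in F$ and that all singletons are in $T$. For distinct $i,j,l$, say that $l$ *splits* $i$ and $j$ if one of $\{l,i\}$, $\{l,j\}$ is in $T$ and the other is in $F$. If this happens with $i,j\in S$ and $l\notin S$, then $\emptyset,\{i\},\{j\}$ form a triangle in $G_S$. So a bound set contains every variable that splits two of its members.

All our lower bounds start from the following partition, which we call a *$q$-clustering*.

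**Proposition 2.** *Let $X$ be a set of vectors and let $q\ge1$ be real. There are a set $D$ of at most $|X|/q$ variables, a partition of $X$ into at most $|X|/q+1$ classes, and a vector for each class, called its center, with the following properties.*

(i) *Vectors in different classes differ on $D$.*

(ii) *If $x$ lies in a class with center $z$ and $e\subseteq x+z$, then $e\subseteq x+y$ for all but at most $|e|q$ vectors $y$ of that class.*

**Proof.** Start with the single class $X$. While some variable divides some class into two parts, each of size at least $q$, make this division and put the variable in $D$. After $s\ge1$ divisions there are $s+1$ classes of size at least $q$. Hence $s\le|X|/q$, and (i) holds.

At the end, take as the center of each class its coordinatewise majority vector, breaking ties arbitrarily. In each variable, fewer than $q$ members of the class differ from the center. So all but at most $|e|q$ members agree with $z$ on $e$, which gives (ii). □

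For $q=1$ the procedure separates all the vectors of $X$ using at most $|X|$ variables. This is the usual proof of Bondy's theorem.

**Proposition 3.** *Let $X$ be a set of $m$ vectors, let $r\ge0$ and $1\le k\le n$ be integers, and let $S$ be a uniformly random $k$-subset of $V$. The probability that there are $x,y\in X$ with $x+y\subseteq S$ and $|x+y|\ge2r+1$ is at most*
$$(r+3)\,m\,(k/n)^{r+1}.$$

**Proof.** Put $p=k/n$. A given set $e$ lies in $S$ with probability at most $p^{|e|}$. Take a $q$-clustering with $q=p^{-r}$. For each $x$ at distance more than $r$ from its center $z$, fix an $(r+1)$-subset $e(x)$ of $x+z$.

Suppose that $x+y\subseteq S$ and $|x+y|\ge 2r+1$. If $x$ and $y$ lie in different classes, then $S$ meets $D$. Otherwise one of them, say $x$, is at distance more than $r$ from their common center. Then either $e(x)\subseteq S$, or $y$ is one of the at most $(r+1)q$ exceptions in (ii). The total probability of these three possibilities is at most
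$$\frac mq\,p+m\,p^{r+1}+m(r+1)q\,p^{2r+1}=(r+3)\,m\,p^{r+1}.\qquad\square$$

## 4. Scheme $f=g(S_0,h_1(S_1))$ with disjoint sets

We construct the pdBf of Theorem 1(b). Let $5\le L\le n$, and regard $H=\{1,\dots,L\}$ as a path in the natural order. Write $N(l)$ for the set of neighbors of $l$ on this path.

Call a subset of $H$ *admissible* if it differs from $\emptyset$, from $H$, and from all the sets $N(l)$ and $N(l)\cup\{l\}$. There are at least $2^L-2L-2\ge2^{L-1}$ admissible sets. Assign an admissible set $C(v)$ to each $v\in V\setminus H$, using each set at most $\lceil n/2^{L-1}\rceil$ times. The examples are as follows.

- The empty set is false, and all singletons are true.
- A pair inside $H$ is true if it is an edge of the path, and false otherwise.
- A pair $\{l,v\}$ with $l\in H$ and $v\notin H$ is true if $l\in C(v)$, and false otherwise.

Their number is $1+n+Ln-\binom{L+1}2\le(L+1)n$.

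**Proposition 4.** *Every bound set $S$ of this pdBf with $2\le|S|\le n-1$ satisfies $|S|\le\lceil n/2^{L-1}\rceil$.*

**Proof.** By Example 1, no variable outside $S$ splits two members of $S$. Put $A=S\cap H$.

Suppose that $|A|\ge2$ and $A\ne H$. Some $l\in H\setminus A$ has a neighbor in $A$. It must then be adjacent to all of $A$, so $A=\{l-1,l+1\}$. One of $l-2$, $l+2$ belongs to $H$ and splits these two members, a contradiction.

Suppose that $A=H$. Every $v\notin H$ splits two members of $H$, since $C(v)\ne\emptyset,H$. Hence $S=V$, a contradiction.

Suppose that $A=\{l\}$, and take $v\in S\setminus H$. By admissibility, $C(v)$ and $N(l)$ differ at some element of $H\setminus\{l\}$. That element splits $l$ and $v$, again a contradiction.

Thus $A=\emptyset$. Since no element of $H$ splits two members of $S$, all $v\in S$ have the same set $C(v)$. □

Take $L=\max\{5,\lceil\log(n/(k-1))\rceil+1\}$. For $n\ge5$ we have $L\le n$, $\lceil n/2^{L-1}\rceil\le k-1$ and $L+1\le\log(n/k)+6$. This proves Theorem 1(b).

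## 5. Scheme $f=g(S_0,h_1(S_1))$ with parity as the inner function

In this section we prove Theorem 1(a). The examples next to the centers of a clustering behave like the bipartite graphs in Hansel's lemma. The other examples can be neutralized by a sparse graph on the variables. We first carry this out for one clustering, and then combine clusterings at different scales.

**Proposition 5.** *For every set $Z$ of vectors there is a set $D$ of at most $3|Z|$ variables such that*
$$z+z'\subseteq D\quad\text{or}\quad|(z+z')\cap D|\ge3\qquad\text{for all }z,z'\in Z.\tag{1}$$

**Proof.** Use Bondy's procedure three times. First choose $D_1$ separating the vectors of $Z$. Next choose $D_2\subseteq V\setminus D_1$ separating their distinct projections on $V\setminus D_1$. Then choose $D_3\subseteq V\setminus(D_1\cup D_2)$ separating their distinct projections on $V\setminus(D_1\cup D_2)$. A difference $z+z'$ not contained in $D=D_1\cup D_2\cup D_3$ meets all three sets. □

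Property (1) is preserved when $D$ is enlarged.

The next two propositions concern the following situation. Let $X=T\cup F$, let $Z$ be a set of vectors, and let $Y$ be the set of examples at distance at least 2 from every vector of $Z$. Each $x\in X\setminus Y$ is given an *anchor* $a(x)\in Z$ with $|x+a(x)|\le1$. The *load* of a variable $i$ is
$$\lambda_i=|\{x\in X\setminus Y:\ x+a(x)=\{i\}\}|.$$
We assume that $Z$ contains all the centers of a $q$-clustering of some set $Y'$ with $Y\subseteq Y'\subseteq X$.

**Proposition 6.** *There are a set $D$ of at most $|Y'|/q+3|Z|$ variables and a graph $\Gamma$ on $V$ with at most $(2q+4)|Y|$ edges with the following property. Let $S\subseteq V\setminus D$ be independent in $\Gamma$, and let $x,y\in X$ satisfy $x+y\subseteq S$ and $|x+y|\ge2$. Then $x,y\notin Y$ and $a(x)=a(y)$.*

**Proof.** Let $D$ be the union of the set supplied by the clustering and the set supplied by Proposition 5. Only pairs $x,y$ that agree on $D$ need to be considered.

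*Case (i): $x,y\notin Y$.* Write $x=a(x)+u$ and $y=a(y)+v$ with $|u|,|v|\le1$. Then
$$(a(x)+a(y))\cap D=(u+v)\cap D.$$
This set has at most two elements, so (1) gives
$$a(x)+a(y)\subseteq D.\tag{2}$$
Consequently $x+y=(u+v)\setminus D$. If $|x+y|\ge2$, then $u$ and $v$ are singletons outside $D$, and the two displayed relations give $a(x)=a(y)$. This case needs no edges of $\Gamma$.

In the remaining cases we add edges to $\Gamma$ so that $x+y$ contains an edge whenever $|x+y|\ge2$.

*Case (ii): $x\in Y$, $y\notin Y$.* Fix $x$. By (2), the anchors of all $y\in X\setminus Y$ that agree with $x$ on $D$ coincide outside $D$. Hence $w=(x+a(y))\setminus D$ does not depend on $y$. Writing $y=a(y)+v$, we have
$$x+y=w+(v\setminus D).$$

- If $|w|\ge3$, add a triangle on three elements of $w$. Then $x+y$ contains one of its edges.
- If $|w|=2$, add the edge $w$. Then either $x+y\supseteq w$ or $|x+y|=1$.
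- If $|w|\le1$, then $|x+y|\ge2$ is impossible. It would force $v$ to be a singleton outside $D$. Then $a(y)$ would agree with $x$ on $D$, so $|x+a(y)|=|w|\le1$, contrary to $x\in Y$.

This case uses at most three edges for each $x\in Y$.

*Case (iii): $x,y\in Y$.* The two vectors lie in the same class of the clustering. Its center $z$ is in $Z$, so $|x+z|\ge2$. For each $x$, add as an edge one pair $e\subseteq x+z$. By Proposition 2, $e\subseteq x+y$ for all but at most $2q$ vectors $y$ of the class. For each exception with $|x+y|\ge2$, add one pair contained in $x+y$. This case uses at most $2q+1$ edges for each $x\in Y$. □

**Proposition 7.** *Let $d_i$ be the degree of $i$ in $\Gamma$. One can find in polynomial time a parity set of size at least*
$$\sum_{i\notin D}\frac{2^{-\lambda_i}}{1+d_i}.\tag{3}$$

**Proof.** For each $z\in Z$, choose one of the sets $T$, $F$ uniformly and independently. Delete the variable $i$ if $z+i$ is anchored at $z$ and lies in the chosen set. The $\lambda_i$ examples counted by the load of $i$ have distinct anchors, so $i$ survives with probability $2^{-\lambda_i}$.

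Give $i$ the weight $1/(1+d_i)$. The expected total weight of the survivors outside $D$ is (3). Fixing the choices one at a time by conditional expectations gives an outcome of at least this weight.

Now apply the greedy argument for the Caro–Wei bound [4,12] to these survivors. Repeatedly put a remaining variable of largest weight into $S$, and discard it together with its neighbors. Each step removes weight at most 1. So $S$ is independent in $\Gamma$, and its size is at least (3).

Let $x\in T$ and $y\in F$ satisfy $x+y\subseteq S$. If $|x+y|\ge2$, then Proposition 6 gives $x=z+i$ and $y=z+j$ with a common anchor $z$ and $i,j\in S$. But the choice made at $z$ deleted $i$ or $j$. Hence $|x+y|=1$, and $S$ is a parity set. □

A large $q$ makes $\Gamma$ dense, while a small $q$ makes $D$ large. The following algorithm therefore runs through a range of values. We may assume that $m\le n\log n$, since otherwise a single variable satisfies Theorem 1(a) for any $c\le1$.

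**Algorithm PARITY**

1. Put $J=\lfloor\log n\rfloor$, $Z_{J+1}=\emptyset$, $Y_{J+1}=X$ and $j=J$.
2. Take a $4^j$-clustering of $Y_{j+1}$, and add its centers to $Z_{j+1}$ to form $Z_j$. Let $Y_j$ be the set of examples at distance at least 2 from all of $Z_j$. Give anchors in $Z_j$ to the examples of $Y_{j+1}\setminus Y_j$, and keep all earlier anchors.
3. Apply Propositions 6 and 7 with $(Z,Y,Y')=(Z_j,Y_j,Y_{j+1})$. This gives a set $D_j$, a graph $\Gamma_j$ and a parity set.
4. If $j>0$ and $|Y_j|\le2^jn$, decrease $j$ by one and return to Step 2. Otherwise output the largest parity set found, or a singleton if all of them are empty.

**Proposition 8.** *The size $\kappa$ of the output satisfies $m\ge n\log(n/\kappa)-Cn$ for an absolute constant $C$.*

**Proof.** Let $s$ be the last value of $j$. Every round starts with $|Y_{j+1}|\le2^{j+1}n$. For $j=J$ this holds because $m\le n\log n$, and for later rounds it holds by Step 4.

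Round $j$ therefore adds at most $2n2^{-j}+1\le3n2^{-j}$ centers, and so $|Z_j|\le6n2^{-j}$. Proposition 6 gives
$$|D_j|\le20\,n\,2^{-j},\qquad |E(\Gamma_j)|\le12\cdot8^j\,n.\tag{4}$$

From now on, $\lambda_i$ denotes the final load of $i$. Anchors are never changed, so this is at least its load in any round. Each anchored example contributes to at most one load. The stopping rule gives $|Y_s|\ge(2^s-1)n$, also when $s=0$. Hence
$$m\ge(2^s-1)n+\sum_{i\in V}\lambda_i.\tag{5}$$

Let $U\subseteq V\setminus D_j$ have size $\alpha n>0$ and average load $\bar\lambda$. By (4), the average over $U$ of $1+d_i$ in $\Gamma_j$ is at most $25\cdot8^j/\alpha$. Restrict the sum (3) to $U$. Apply the inequality of arithmetic and geometric means, first to its terms and then to the numbers $1+d_i$. This gives
$$\kappa\ge\alpha n\,2^{-\bar\lambda}\,\frac{\alpha}{25\cdot8^j}.$$
With $\Lambda=\log(n/\kappa)$, we obtain
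$$\bar\lambda\ge\Lambda-3j-5-2\log(1/\alpha).\tag{6}$$

For $s\le j\le J$, let $U_j$ consist of the variables $i$ for which $j$ is the smallest index in $[s,J]$ with $i\notin D_j$. Write $|U_j|=\alpha_jn$. For $j>s$ we have $U_j\subseteq D_{j-1}$, so $\alpha_j\le40\cdot2^{-j}$. The variables that belong to no $U_j$ lie in $D_J$, so there are at most 40 of them.

Apply (6) to each nonempty $U_j$ and substitute in (5):
$$\frac mn\ \ge\ \Lambda-\frac{40\Lambda}n+(2^s-1)-\sum_{j:\,\alpha_j>0}\alpha_j\Bigl(3j+5+2\log\frac1{\alpha_j}\Bigr).$$

It remains to bound the losses. First, $\Lambda\le\log n\le n$. Next, $\alpha\log(1/\alpha)\le2\sqrt\alpha$ for $0<\alpha\le1$. So the term $j=s$ of the sum is at most $3s+9$, which is at most $(2^s-1)+12$. The other terms total at most
$$\sum_{j\ge1}\Bigl(40(3j+5)2^{-j}+4\sqrt{40}\;2^{-j/2}\Bigr),$$
an absolute constant. Hence $m/n\ge\Lambda-C$. □

Thus $\kappa\ge2^{-C}n2^{-m/n}$. The algorithm has $O(\log n)$ rounds, each taking polynomial time, so Theorem 1(a) follows. Since subsets of parity sets are parity sets, a pdBf with no bound set of size $k$ has $\kappa<k$. This gives the last assertions of Theorem 1.

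## 6. Scheme $f=g(S_0,h_1(S_1),\dots,h_t(S_1))$

In this section and the next, $S_0=V\setminus S_1$, the integers $k>t\ge1$ are fixed, and $n$ is large. By Proposition 1, a set $S$ is $t$-bound exactly when $G_S$ is $2^t$-colorable.

**Proposition 9.** *For every pdBf, the proportion of $k$-subsets of $V$ that are not $t$-bound is at most $(\rho+2)\,m\,(k/n)^\rho$.*

**Proof.** Apply Proposition 3 to $T\cup F$ with $r=\rho-1$. Outside the stated proportion of sets $S$, every edge of $G_S$ joins vectors at distance at most $2(\rho-1)$. By the definition of $\rho$, the cube $\{0,1\}^S$ has a partition into at most $2^t$ $(\rho-1)$-codes. This partition properly colors $G_S$. □

**Proposition 10.** *For each fixed $r\ge1$ there is a pdBf with $O(n^r\log n)$ examples, all of weight greater than $n/4$, with the following property. For every $k$-set $S$, any two distinct subsets of $S$ at distance at most $2r$ are adjacent in $G_S$.*

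**Proof.** Choose $M=\lceil2^{k+1}(k+1)\ln n\rceil$ independent uniformly random vectors. Around each, take the Hamming ball of radius $r$ and label its points true or false uniformly at random. All labels are independent, also between different balls. With probability $1-o(1)$, the balls are disjoint and contain only vectors of weight greater than $n/4$. The labels then define a pdBf.

Fix $S$ and distinct $A,B\subseteq S$ with $|A+B|\le2r$. Choose $W\subseteq S$ within distance $r$ of both. A random center $z$ satisfies $z\cap S=W$ with probability $2^{-k}$. In that case its ball contains $z+W+A$ and $z+W+B$. These two vectors agree outside $S$, project to $A$ and $B$, and receive different labels with probability $1/2$.

So the edge $AB$ is missing with probability at most $(1-2^{-k-1})^M\le n^{-k-1}$. There are at most $4^kn^k$ triples $(S,A,B)$, and the union bound completes the proof. □

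Proposition 9 gives the lower bound of Theorem 2(a). For the upper bound, take $r=\rho$ in Proposition 10. A proper coloring of $G_S$ is then a partition of the $k$-cube into $\rho$-codes, so it needs more than $2^t$ colors.

## 7. Tight cases of scheme $f=g(S_0,h_1(S_1),\dots,h_t(S_1))$

### 7.1. The case $k\ge2^t$

The $k+1$ vectors of weight at most one lie in different 1-codes. Hence $k\ge2^t$ implies $\rho=1$. If $k<2^t$, give the $k$ coordinates distinct nonzero labels in $\mathbb F_2^t$, and color each subset by the sum of its labels. The color classes are 1-codes, so $\rho\ge2$.

**Proposition 11.** *If $k\ge2^t$, then $n\log n-O(n)\le\mu_{k,t}(n)\le n\log n+O(n\log\log n)$.*

**Proof.** A parity set is $t$-bound, so the lower bound follows from Theorem 1(a).

Let $L$ be the least positive integer with $2^L\ge n(L+1)^k$. Then $L=\log n+O(\log\log n)$. Put $H=\{1,\dots,L\}$. We choose words $c(v)\in\{0,1\}^H$, for $v\in V$, that have pairwise distances greater than $k$ and satisfy $c(l)_{l'}=c(l')_l$ for $l,l'\in H$.

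For $v\in H$, use the rows of a uniformly random symmetric binary matrix. Two rows disagree independently, with probability $1/2$, in each of the $L-2$ columns indexed by neither row. So they are within distance $k$ with probability at most $(L+1)^k2^{2-L}\le4/n$. Since $4L^2/n<1$, a suitable matrix exists. Choose the remaining words greedily. This is possible because each chosen word excludes at most $(L+1)^k$ words.

Make $\emptyset$ false and all singletons true. For $l\in H$ and $v\ne l$, give the pair $\{l,v\}$ the truth value $c(v)_l$. There are at most $(L+1)n$ examples.

Any two members of a $k$-set $S$ have words that differ at some $l\in H\setminus S$, and this $l$ splits them. By Example 1, the empty set and the singletons of $S$ form a clique of size $k+1>2^t$ in $G_S$. □

### 7.2. Perfect codes

Assume now that $\rho\ge2$. A *test* is a pair $(\mathcal A,\mathcal B)$ of disjoint families of subsets of $V$, each subset having at most $\rho$ elements. Its *size* is $|\mathcal A|+|\mathcal B|$. It *separates* every member of $\mathcal A$ from every member of $\mathcal B$.

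Any collection of $O(\log n)$ tests can be turned into a pdBf as follows. Give each test $k+1$ *tags*, which are $(\rho+1)$-subsets of $V$, so that all tags are pairwise disjoint. For each tag $z$ of $(\mathcal A,\mathcal B)$, make $z+A$ true for $A\in\mathcal A$, and make $z+B$ false for $B\in\mathcal B$. Distinct tags are at distance $2\rho+2$, so no vector receives two labels.

The number of examples is $k+1$ times the total size of the tests, and every example has weight at most $2\rho+1$. A $k$-set $S$ is disjoint from at least one tag of each test. Hence any two subsets of $S$ that are separated by a test are adjacent in $G_S$.

We use the following *basic tests*. Number the sets of size less than $\rho$ in binary, and form one test for each binary digit. Add one more test that separates these sets from all $\rho$-sets. The total size is $O(n^{\rho-1}\log n+n^\rho)=O(n^\rho)$. These tests separate each set of size less than $\rho$ from every other set of size at most $\rho$.

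**Proposition 12.** *If there is a perfect binary linear $r$-code of length $k$ and dimension $k-t$, then $\rho=r+1$ and $\mu_{k,t}(n)=\Theta(n^{r+1})$.*

**Proof.** Perfection means that $\sum_{i\le r}\binom ki=2^t$. In particular, $1\le r<k$. The cosets of the code show that $\rho>r$.

In any $k$-set $S$, take all subsets of size at most $r$ together with one subset of size $r+1$. These are $2^t+1$ sets with pairwise distances at most $2r+1$, so $\rho=r+1$. The basic tests make them a clique in $G_S$, which gives the upper bound. The lower bound is Theorem 2(a). □

**Example 2.** The Hamming codes give $\mu_{2^t-1,\,t}(n)=\Theta(n^2)$ for $t\ge2$, whereas $\mu_{2^t,\,t}(n)\sim n\log n$. The binary Golay code gives $\mu_{23,11}(n)=\Theta(n^4)$.

### 7.3. The case $t=k-1$

**Proposition 13.** *For $k\ge3$ we have $\mu_{k,k-1}(n)=\Theta(n^{\lceil k/2\rceil})$.*

**Proof.** For odd $k$, apply Proposition 12 to the repetition code. Let $k$ be even. The partition of the cube into complementary pairs shows that $\rho=k/2\ge2$. The lower bound is then Theorem 2(a).

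For the upper bound, divide $V$ recursively into left and right halves, as evenly as possible. For each depth $d$ we form two tests on the $\rho$-sets that lie within a block of depth $d$. The first separates those contained in the left half of their block from the others. The second does the same for right halves. Each has size $O(n(n/2^d)^{\rho-1})$. Since $\rho\ge2$, the total over all depths is $O(n^\rho)$.

Turn these tests and the basic tests into a pdBf, and add the examples of Proposition 10 with $r=\rho-1$. The two groups of examples are disjoint, because their weights differ. There are $O(n^\rho)$ examples in all.

Fix a $k$-set $S$. Two distinct $\rho$-subsets of $S$ that are not complementary in $S$ are at distance at most $2\rho-2$. They are therefore adjacent in $G_S$.

At least one complementary pair is also adjacent. Indeed, $S$ meets both halves of the smallest block containing it, and one of these halves contains a $\rho$-subset $A$ of $S$. The set $S\setminus A$ is not contained in that half, so a test separates it from $A$.

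Now take all subsets of $S$ of size less than $\rho$, both $A$ and $S\setminus A$, and one member of each other complementary pair of $\rho$-sets. They form a clique of size
$$\sum_{i<\rho}\binom ki+\frac12\binom k\rho+1=2^{k-1}+1.\qquad\square$$

This completes the proof of Theorem 2.

## 8. Scheme $f=g(S_0,h_1(S_1))$ with overlapping sets

Enlarging $S_0$ or $S_1$ preserves the existence of an extension. For Theorem 3 it is therefore enough to consider
$$S_0=V\setminus\{i,j\},\qquad S_1=V\setminus\{l\},\qquad i\ne j.\tag{7}$$

A set $P\subseteq V$ is *shattered* by $X$ if every subset of $P$ has the form $x\cap P$ with $x\in X$. We use Pajor's inequality [10]: a set of $m$ vectors shatters at most $m$ subsets of $V$.

**Proposition 14.** *If $n\ge3$ and $m<n^2/45$, then $(T,F)$ has an extension of some scheme (7).*

**Proof.** Let $X=T\cup F$, and choose a uniformly random triple $S$. By Proposition 3 with $r=1$, the probability that $S=x+y$ for some $x,y\in X$ is at most $36m/n^2$. By Pajor's inequality, the probability that $S$ contains a shattered pair is at most $9m/n^2$. So some triple $S=\{i,j,l\}$ has neither property.

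Consider the conflict graph of (7). Its edges join only vertices that agree outside $S$, so we may fix the values outside $S$. Among the examples with these values, those not containing $l$ produce a complete bipartite graph between true and false projections. Those containing $l$ produce another. There are no further edges.

Suppose that the two graphs have two vertices in common. Then $X$ contains $x$, $x+l$, $y$ and $y+l$ with $\emptyset\ne x+y\subseteq\{i,j\}$. If $x+y=\{i,j\}$, then $x+(y+l)=S$. Otherwise $\{i,l\}$ or $\{j,l\}$ is shattered. Both possibilities have been excluded.

The two bipartite graphs thus share at most one vertex, and their union is bipartite. Proposition 1 gives the extension. □

**Proposition 15.** *For large $n$, some pdBf with $2n^2$ examples has no extension of any scheme (7).*

**Proof.** Choose vectors $z_1,\dots,z_n$ with pairwise distances at least 5. This can be done greedily once $2^n\ge n(n+1)^4$. Put
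$$T=\{z_i+j:\ i\ne j\},\qquad F=\{z_i,\ z_i+i:\ i\in V\}\cup\{z_i+i+j:\ i\ne j\}.$$
These sets are disjoint and contain $2n^2$ vectors in all.

Given (7), name $i$ and $j$ so that $l\ne i$, and write $z=z_i$. If $l=j$, then $z+j\in T$ and $z\in F$ produce a loop in the conflict graph. Otherwise consider the true–false pairs
$$(z+j,\ z),\qquad(z+j,\ z+i),\qquad(z+l,\ z+i+l).$$
Each pair agrees on $S_0$. Together they produce a triangle on the projections of $z$, $z+i$ and $z+j$ to $S_1$. In both cases the conflict graph is not bipartite. □

Propositions 14 and 15 prove Theorem 3.

## 9. Conclusions

Table 1 lists the least number of examples that can exclude all decompositions of each kind. With fewer examples, such a decomposition exists whatever the data are.

*Table 1. Summary of results. In the last five rows, $k>t\ge1$ are fixed.*

| Decompositions to be excluded | Least number of examples |
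|---|---|
| $g(S_0,h_1(S_1))$, disjoint sets, nontrivial | $n\log n+O(n)$ |
| The same, with at least $k$ variables in $S_1$ | $n\log(n/k)+O(n)$ |
| $g(S_0,h_1(S_1))$, overlap allowed, nontrivial | $\Theta(n^2)$ |
| $k$ variables into $t$ bits, $k\ge2^t$ | $(1+o(1))\,n\log n$ |
| $2^t-1$ variables into $t\ge2$ bits | $\Theta(n^2)$ |
| 23 variables into 11 bits | $\Theta(n^4)$ |
| $k\ge3$ variables into $k-1$ bits | $\Theta(n^{\lceil k/2\rceil})$ |
| $k$ variables into $t$ bits, in general | $\Omega(n^\rho)$ and $O(n^\rho\log n)$ |

The logarithmic gap in the last row remains open outside the cases of Theorem 2(b)–(d). The logarithm is necessary when $\rho=1$, and we do not know whether it is ever necessary when $\rho\ge2$. We have also not treated positive or Horn schemes, in which parity is not available as an inner function.
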